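\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\NUH}{\mathcal{N}_{\mathrm{UH}}}
\newcommand{\NHM}{\mathcal{N}_{\mathrm{HM}}}

\begin{document}

\title{A Short Proof of the Capacity of Hierarchical Secure Coded
Gradient Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure coded gradient aggregation, $K$ users deliver the sum
of their gradients to a master through $N$ helpers. Each user reaches at least
$N_r$ helpers, the master hears from at least $N_r$ helpers, and up to $T$
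helpers may collude with the master and with any users. The helpers hold
input-independent keys from a trusted third party and exchange one round of
messages. For independent uniform gradients, Lu, Cheng, Kang and Liu proved
that the task is impossible if $N_r\le T$, and that otherwise the optimal
user-to-helper and helper-to-master rates both equal $1/(N_r-T)$. We give a
short, self-contained proof of their full theorem. Each user's encoding
polynomial is hidden by a single one-time pad, which serves all helpers. The
padded polynomials may then be made public, and both security constraints
follow from one bijection. The only algebraic tool is polynomial
interpolation. At the same communication cost, each helper stores $N-1$ times
fewer key symbols than in the original scheme.
\end{abstract}

\section{Introduction}
Federated learning requires a server to add up updates that are computed from
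private data. Secure aggregation, introduced in this setting by Bonawitz
\emph{et al.} \cite{Bonawitz}, lets the server obtain the sum without seeing
the summands. Zhao and Sun \cite{ZhaoSun} studied its information-theoretic
limits when users may drop out.

A second line of work places helper nodes between the users and the server.
Prakash \emph{et al.} \cite{Prakash} used coding to protect such a network
against straggling links, and further constructions appear in
\cite{Sasidharan,Krishnan}. Secure aggregation has been studied for several
servers with unreliable links \cite{Liang}, and for users clustered around
relays, both without \cite{Zhang} and with \cite{Li} dropouts.

This paper concerns the model of Lu, Cheng, Kang and Liu \cite{Lu}, in which
the helpers hold keys from a trusted third party and can talk to one another.
They determined its optimal rate region, and theirs is the only earlier proof
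known to us. Their users encode the gradients by ramp secret sharing
\cite{Shamir,BlakleyMeadows}. The difficulty is that a helper which missed a
user's share has to obtain it from the other helpers without compromising the
gradient. In \cite{Lu} there is a separate mask for every pair of a user and a
receiving helper, built from an extended Vandermonde matrix. In polynomial
terms, this mask is a random polynomial that vanishes at the receiver's point,
as in the share recovery of Herzberg \emph{et al.} \cite{Herzberg}. The
security proof has to track how much of each mask a coalition knows. This
takes two lemmas, with rank and conditional entropy calculations.

Our observation is that the mask need not vanish anywhere. It is enough that
each helper knows the value of the mask at its own point. So we add to each
user's polynomial one \emph{uniform} polynomial of the same degree bound. The
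sum is a one-time pad ciphertext, and it can be shown to everybody. A helper
that lacks a share evaluates the ciphertext at its own point and subtracts its
key. A coalition learns nothing more from its keys, because each key is the
difference between a value of the ciphertext and a share that the coalition is
allowed to see anyway. Both lemmas and all the matrices of \cite{Lu} thus
become unnecessary.

The masking device is not new. Opening a shared value after adding a shared
random value is standard in secure computation \cite{Beaver,DamgardNielsen}.
The closest use that we know is due to Basu \emph{et al.} \cite{Basu}, where a
party recovers a missing share by interpolating a masked polynomial and
removing the mask at its own point. There the mask values come from a
distributed pseudorandom function, and security is computational. Share repair
without a trusted party, using two rounds, is treated in
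\cite{StinsonWei,HuangBruck}. Our contribution is to use a single uniform mask
per user in the model of \cite{Lu}, and to derive both security constraints
from one bijection. The converse is the usual share-size argument for ramp
schemes, which is also the argument of \cite{Lu}. We only condense its three
parts into applications of one inequality. No result of the cited papers is
assumed.

\subsection{Paper Organization}
The model and the theorem are recalled in Sections \ref{sec:model} and
\ref{sec:main}. Achievability is proved in Section \ref{sec:ach} and the
converse in Section \ref{sec:conv}. Section \ref{sec:concl} concludes.

\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$, which is empty if $a>b$, and $[b]=[1:b]$. A set
in a subscript denotes a tuple, e.g.,
$X_{\mathcal I,\mathcal J}=(X_{i,j})_{i\in\mathcal I,j\in\mathcal J}$.
Entropies are in base $q$. A superscript $T$ is always an exponent.

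\section{System Model}\label{sec:model}
We use the model of \cite{Lu}, with parameters $K\ge1$, $1\le N_r\le N-1$ and
$1\le T\le N$. User $k\in[K]$ has a gradient $W_k$, uniform on
$\mathbb F_q^L$, and private randomness $F_k$. These $2K$ variables are
mutually independent. A trusted third party gives helper $n\in[N]$ a key $Z_n$.
The keys may be correlated with one another, but $Z_{[N]}$ is independent of
$(W_{[K]},F_{[K]})$.\footnote{This independence is implicit in the model of
\cite{Lu}, and is used in the proof of Lemma 3 there.} The master wants
$W=\sum_k W_k$. A scheme chooses the length $L\ge1$, the distributions of the
$F_k$ and the keys, and the messages of three phases.

\subsubsection{Users Uploading Phase}
User $k$ sends helper $n$ a function $X_{k,n}$ of $(W_k,F_k)$, made of $L_X$
symbols of $\mathbb F_q$. Only the helpers in a set $\cN_k\subseteq[N]$ receive
their messages. The pattern $\bnu=(\cN_1,\dots,\cN_K)$ is arbitrary subject to
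$|\cN_k|\ge N_r$ for all $k$. Put
\begin{align*}
\cK_n=\{k: n\in\cN_k\},\qquad \NUH=\bigcup_{k\in[K]}\cN_k .
\end{align*}
Helpers outside $\NUH$ take no further part. The later phases may depend on
$\bnu$, whereas the uploads and keys may not.

\subsubsection{Sharing and Computation Phase}
For distinct $i,n\in\NUH$, helper $i$ sends helper $n$ a function
$M^{\bnu}_{i\to n}$ of $(X_{\cK_i,i},Z_i)$ over a reliable link. Let
$\cM_n^{\bnu}$ collect the messages sent to helper $n$ in this way. Each
$n\in\NUH$ then forms a response $Y_n^{\bnu}$ of $L_Y$ symbols, as a function
of $(X_{\cK_n,n},Z_n,\cM_n^{\bnu})$.

\subsubsection{Reconstruction Phase}
The master receives the responses of an arbitrary set $\NHM\subseteq\NUH$ with
$|\NHM|\ge N_r$.

The following constraints must hold for all such $\bnu$ and $\NHM$, all
$\cU\subseteq[K]$, and all $\cT\subseteq[N]$ with $|\cT|\le T$. We abbreviate
the view of the helpers in $\cT$, straggling uploads included, by
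\begin{align*}
D_{\cT}=\big(X_{[K],\cT},\,Z_{\cT},\,\cM_{\cT}^{\bnu}\big).
\end{align*}

\subsubsection*{Correctness}
\begin{align}\label{eq:cor}
H\big(W\,\big|\,Y^{\bnu}_{\NHM}\big)=0 .
\end{align}

\subsubsection*{Security Against Helpers}
\begin{align}\label{eq:sh}
I\big(W_{[K]};D_{\cT}\,\big|\,W_{\cU},F_{\cU}\big)=0 .
\end{align}

\subsubsection*{Security Against the Master}
\begin{align}\label{eq:sm}
I\big(W_{[K]};Y^{\bnu}_{\NUH},D_{\cT}\,\big|\,W,W_{\cU},F_{\cU}\big)=0 .
\end{align}

A pair $(R_X,R_Y)$ is achievable if some scheme satisfies
\eqref{eq:cor}--\eqref{eq:sm} with $L_X/L\le R_X$ and $L_Y/L\le R_Y$. The
closure of the set of achievable pairs is denoted by $\mathcal R^*$.

\section{Main Result}\label{sec:main}
\begin{Theo}[Lu, Cheng, Kang and Liu \cite{Lu}]\label{thm}
In the model of Section \ref{sec:model}, over any finite field $\mathbb F_q$,
we have $\mathcal R^*=\emptyset$ if $N_r\le T$. If $N_r>T$, then
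\begin{align*}
\mathcal R^*=\Big\{(R_X,R_Y): R_X\ge\tfrac{1}{N_r-T},\
R_Y\ge\tfrac{1}{N_r-T}\Big\}.
\end{align*}
\end{Theo}
\begin{IEEEproof}
For $N_r>T$, Subsection \ref{sec:general} attains the corner point, and
Subsections \ref{sec:rx} and \ref{sec:ry} prove the two lower bounds. The case
$N_r\le T$ is settled in Subsection \ref{sec:empty}.
\end{IEEEproof}

\begin{remark}
The shorter proof does not need a more expensive scheme. Let $l=L/(N_r-T)$. All
messages below have the same lengths as in \cite{Lu}, including those between
helpers. A helper stores $Kl$ key symbols instead of $K(N-1)l$, and the third
party draws $KN_rl$ random symbols instead of $KN(N_r-1)l$. No field extension
is needed once $q\ge N$, where \cite{Lu} takes $q\ge N+N_r$.
\end{remark}

\section{Proof of Theorem \ref{thm}: Achievability when $N_r>T$}
\label{sec:ach}
We first illustrate the scheme with the parameters of the example in \cite{Lu}.
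The general proof does not depend on this illustration.

\subsection{Motivating Example: $K=2$, $N=4$, $N_r=3$, $T=1$}
Work over $\mathbb F_5$ with $L=2$. User $k$ draws a uniform symbol $F_k$ and
sends $X_{k,n}=P_k(n)$ to helper $n$, where
\begin{align*}
P_k(x)=F_k+W_{k,1}x+W_{k,2}x^2 .
\end{align*}
The third party draws independent uniform polynomials $Q_1,Q_2$ of degree at
most two, and gives $(Q_1(n),Q_2(n))$ to helper $n$. Put $G_k=P_k+Q_k$.

Let $\cN_1=\{1,2,3\}$ and $\cN_2=\{1,2,4\}$. Helper $3$ lacks $X_{2,3}$.
Helpers $1,2,4$ send it their values of $G_2$, and it computes
\begin{align*}
X_{2,3}=\underbrace{3G_2(1)+G_2(2)+2G_2(4)}_{=\,G_2(3)}-\,Q_2(3).
\end{align*}
Helper $4$ obtains $X_{1,4}$ likewise. Each helper $n$ responds with
$(P_1+P_2)(n)$, and any three responses determine $W_1+W_2$. Both rates are
$1/2$.

Everything that helper $3$ sees is a function of $(X_{k,3},G_k)_{k=1,2}$, since
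$Q_k(3)=G_k(3)-X_{k,3}$. Whatever the gradients are, $F_k$ makes $X_{k,3}$
uniform, and $Q_k$ makes $G_k$ uniform independently of it. So helper $3$
learns nothing.

\subsection{General Proof for Arbitrary $K,N,N_r,T$}\label{sec:general}
Take any $m\ge1$ with $q^m\ge N$, and set $L=m(N_r-T)$. Fix distinct points
$\alpha_1,\dots,\alpha_N\in\mathbb F_{q^m}$. Let $\cP_j$ be the space of
polynomials over $\mathbb F_{q^m}$ of degree less than $j$. By
\emph{interpolation} we mean the fact that a member of $\cP_j$ is determined by
its values at any $j$ distinct points. We identify $\mathbb F_q^L$ with
$\cP_{N_r-T}$ by an $\mathbb F_q$-linear bijection, so that the $W_k$ and their
sum $W$ are polynomials.

\emph{Users Uploading Phase.} User $k$ draws $F_k$ uniformly from $\cP_T$, forms
\begin{align*}
P_k(x)=F_k(x)+x^{T}W_k(x)\in\cP_{N_r},
\end{align*}
and uploads $X_{k,n}=P_k(\alpha_n)$.

\emph{Sharing and Computation Phase.} The third party draws $Q_1,\dots,Q_K$
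independently and uniformly from $\cP_{N_r}$, and sets
$Z_n=(Q_k(\alpha_n))_{k\in[K]}$. Define $G_k=P_k+Q_k\in\cP_{N_r}$. For all $k$
and $n$,
\begin{align}\label{eq:key}
G_k(\alpha_n)=X_{k,n}+Q_k(\alpha_n).
\end{align}
By \eqref{eq:key}, helper $i$ knows $G_k(\alpha_i)$ for $k\in\cK_i$. It sends
helper $n$ the message
\begin{align*}
M^{\bnu}_{i\to n}=\big(G_k(\alpha_i)\big)_{k\in\cK_i\setminus\cK_n}.
\end{align*}
For each $k\notin\cK_n$, helper $n\in\NUH$ thus receives $|\cN_k|\ge N_r$ values
of $G_k$. It interpolates $G_k$ and obtains $X_{k,n}$ from \eqref{eq:key}. It
now knows all of $X_{[K],n}$, and responds with
\begin{align}\label{eq:Y}
Y_n^{\bnu}=\sum_{k\in[K]}X_{k,n}=F(\alpha_n)+\alpha_n^{T}W(\alpha_n),
\end{align}
where $F=\sum_kF_k\in\cP_T$.

\subsubsection*{Proof of Correctness}
From any $N_r$ responses the master interpolates $F(x)+x^TW(x)$. The
coefficients of $x^T,\dots,x^{N_r-1}$ are those of $W$. This proves
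\eqref{eq:cor}.

\subsubsection*{Security Against Helpers}
Enlarging $\cT$ cannot decrease the left sides of \eqref{eq:sh} and
\eqref{eq:sm}, so assume $|\cT|=T$. Fix $\cU$, and consider
\begin{align*}
V=\big(X_{[K]\setminus\cU,\cT},\,G_{[K]}\big).
\end{align*}
Both security constraints follow from the next lemma, which is proved in
Subsection \ref{sec:lemma}.

\begin{lemma}\label{lem}
$V$ is independent of $(W_{[K]},F_{\cU})$.
\end{lemma}

Together, $V$ and $(W_{\cU},F_{\cU})$ determine $D_{\cT}$. Indeed, they give
$X_{[K],\cT}$, they then give $Z_{\cT}$ by \eqref{eq:key}, and every message
between helpers consists of values of the $G_k$. Hence
\begin{align*}
I\big(W_{[K]};D_{\cT}\,\big|\,W_{\cU},F_{\cU}\big)
&\le I\big(W_{[K]};V\,\big|\,W_{\cU},F_{\cU}\big)\\
&\le I\big(W_{[K]},F_{\cU};V\big)=0,
\end{align*}
which is \eqref{eq:sh}.

\subsubsection*{Security Against the Master}
By the second equality in \eqref{eq:Y}, which holds for every $n\in[N]$, the
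pair $(W,X_{[K],\cT})$ gives $F(\alpha_n)$ at the $T$ points $n\in\cT$. It
therefore determines $F$ by interpolation, and with it every response. So $V$
and $(W,W_{\cU},F_{\cU})$ determine $(Y^{\bnu}_{\NUH},D_{\cT})$. As $W$ is a
function of $W_{[K]}$, the left side of \eqref{eq:sm} is at most
\begin{align*}
I\big(W_{[K]};V\,\big|\,W,W_{\cU},F_{\cU}\big)
\le I\big(W_{[K]},F_{\cU};V\big)=0 .
\end{align*}

\subsubsection*{Rate}
Each upload and each response is one element of $\mathbb F_{q^m}$. Thus
$L_X=L_Y=m$, and both rates equal $1/(N_r-T)$.

\subsection{Proof of Lemma \ref{lem}}\label{sec:lemma}
Condition on any value of $(W_{[K]},F_{\cU})$. The remaining randomness
$(F_{[K]\setminus\cU},Q_{[K]})$ is still uniform, and it can be recovered from
$V$. For $k\notin\cU$, interpolate $F_k$ from the $T$ values
\begin{align*}
F_k(\alpha_n)=X_{k,n}-\alpha_n^TW_k(\alpha_n),\qquad n\in\cT .
\end{align*}
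All the $P_k$ are now known, and $Q_k=G_k-P_k$. So
$(F_{[K]\setminus\cU},Q_{[K]})\mapsto V$ is an injection
\begin{align*}
\cP_T^{\,K-|\cU|}\times\cP_{N_r}^{K}\longrightarrow
\mathbb F_{q^m}^{\,T(K-|\cU|)}\times\cP_{N_r}^{K}.
\end{align*}
The two sets have the same size, so it is a bijection. Hence $V$ is uniform on
the second set, whichever value we conditioned on. \hfill\IEEEQED

\begin{remark}
The distribution of $W_{[K]}$ played no role, so the scheme is also secure for
dependent or nonuniform gradients, as is that of \cite{Lu}. Moreover, $V$
contains all the $G_k$. Thus \eqref{eq:sh} and \eqref{eq:sm} remain true if the
coalition overhears every message between helpers.
\end{remark}

\section{Converse Proof}\label{sec:conv}
Consider any scheme that satisfies \eqref{eq:cor} and \eqref{eq:sh}. Fix the
pattern $\cN_1=\dots=\cN_K=[N_r]$, and take $\NHM=[N_r]$, $\cU=\emptyset$ and
$\cT=[t]$, where $t=\min(T,N_r)$.

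We use one inequality. Let $S$ and $C$ be random variables, and let
$B_1,\dots,B_{N_r}$ be messages of $\ell$ symbols each. If
\begin{align}\label{eq:hyp}
H\big(S\,\big|\,C,B_{[t]}\big)=L
\quad\text{and}\quad
H\big(S\,\big|\,C,B_{[N_r]}\big)=0,
\end{align}
then
\begin{align}\label{eq:cut}
L=I\big(S;B_{[t+1:N_r]}\,\big|\,C,B_{[t]}\big)\le (N_r-t)\,\ell .
\end{align}

\subsection{$N_r\le T$: Proof of $\mathcal R^*=\emptyset$}\label{sec:empty}
The responses $Y^{\bnu}_{[t]}$ are a function of $D_{[t]}$, so by \eqref{eq:sh}
they are independent of the uniform vector $W$. By \eqref{eq:cor},
$Y^{\bnu}_{[N_r]}$ determines $W$. Thus \eqref{eq:hyp} holds with $S=W$,
$B_n=Y_n^{\bnu}$ and $C$ constant. For all $N_r$ and $T$, we obtain
\begin{align}\label{eq:LY}
L\le (N_r-t)L_Y .
\end{align}
If $N_r\le T$, the right side is zero, so no scheme exists.

\subsection{$N_r>T$: Proof of $R_X\ge\frac{1}{N_r-T}$}\label{sec:rx}
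Now $t=T$. Take $S=W_1$, $B_n=X_{1,n}$ and
\begin{align*}
C=\big(W_{[2:K]},F_{[2:K]},Z_{[N]}\big).
\end{align*}
Since $C$ is independent of $(W_1,F_1)$, which determines $X_{1,[T]}$,
\begin{align*}
H\big(W_1\,\big|\,C,X_{1,[T]}\big)=H\big(W_1\,\big|\,X_{1,[T]}\big)=L,
\end{align*}
where the last step is by \eqref{eq:sh}. On the other hand, $(C,X_{1,[N_r]})$
determines all keys and all uploads that arrive. It therefore determines all
responses, then $W$ by \eqref{eq:cor}, and then $W_1=W-\sum_{k\ge2}W_k$. So
\eqref{eq:hyp} holds, and \eqref{eq:cut} gives $R_X\ge L_X/L\ge 1/(N_r-T)$.

\subsection{$N_r>T$: Proof of $R_Y\ge\frac{1}{N_r-T}$}\label{sec:ry}
This is \eqref{eq:LY} with $t=T$. Both bounds persist under taking the closure,
which completes the proof of Theorem \ref{thm}.

\section{Conclusions}\label{sec:concl}
We have reproved the capacity theorem of \cite{Lu} for all of its parameters.
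One uniform polynomial per user, supplied by the trusted third party, lets
every surviving helper recover its missing shares from messages that may be
public. Correctness is then interpolation, security is one bijection, and the
converse is one entropy inequality applied twice.

\end{document}
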